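# Ever longer standoffs: power-law convergence in concatenated opinion dynamics with voting feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of convergence of the concatenated Friedkin–Johnsen model with median voting feedback, on a fixed strongly connected network with a positive acceptance threshold. Opinions are known to converge, and to do so exponentially fast when the threshold is at least half the initial opinion spread. For every smaller rational ratio of threshold to spread, we construct 29 equally stubborn agents whose distance to the limit after $s$ discussions has exact order $s^{-\gamma}$. All data in the construction are rational, and the parameters can be chosen to make $\gamma>0$ arbitrarily small. We then prove that nothing slower is possible for rational weights, stubbornness levels and initial opinions: some power-law bound always holds. For real data, convergence is exponential from almost every initial opinion vector, and from every one if the graph is complete.

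## I. Introduction

Repeated negotiations can be modeled by chaining Friedkin–Johnsen (FJ) discussions [2], each starting where the previous one ended [3], [4]. Ohlin, Bencherki and Tegling [5] let a vote after each discussion affect the agents' stubbornness. In the model of Wang, Swartling Sennhed, Ohlin and Tegling [1], an agent compromises if its opinion is within a threshold $\tau$ of the median, and is intransigent otherwise. They prove convergence on every strongly connected network. They obtain a rate only when $\tau$ is at least half the initial spread $d(0)$, and that rate is exponential. Since every fixed pattern of intransigence also gives exponential convergence, one might expect an exponential rate in general.

Related models show several kinds of slow or persistent behavior. Chazelle [6] and Hegarty, Ognissanti and Wedin [7] give bounded-confidence trajectories that switch forever, although their opinions converge exponentially. Parasnis, Franceschetti and Touri [8] show that the convergence time of social Hegselmann–Krause dynamics can be unbounded as the initial state varies. Influence systems with freely designed switching rules can simulate Turing machines [6], and their Markov counterparts can have mixing times that grow as a tower in the number of states [9]. These results do not determine the asymptotic rate of a single trajectory under the rule of [1].

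This paper shows that, for rational data and $\tau>0$, the worst-case rate is a power law. For every rational $\tau/d(0)<1/2$, there are rational instances with 29 agents that converge at rate $s^{-\gamma}$, with $\gamma$ as small as desired (Theorem 1). Every rational instance converges at least as fast as some power law (Theorem 2). Slow convergence requires exceptional initial opinions and cannot occur on a complete graph (Theorem 3). To our knowledge, no subexponential example and no general rate were previously known for this model.

Two ingredients have precedents. Placing the limit exactly on a switching boundary is the device behind the examples in [6], [7]. Using the denominators of rational states to bound waiting times goes back at least to Chazelle's analysis of flocking [10].

Section II describes the model and the problem. Section III contains the results and their proofs, and Section IV concludes.

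## II. Preliminaries and problem formulation

### A. Notations

The agents form the set $\mathcal V=\{1,\dots,n\}$. We write $\|\cdot\|$ for the maximum norm, $[u]_+=\max\{u,0\}$, and $\mathrm i$ for the imaginary unit. The median of a vector is its middle entry in sorted order if $n$ is odd, and the mean of the two middle entries if $n$ is even.

Given a row-stochastic matrix $W=[w_{ij}]$, agent $i$ *listens to* $j$ if $w_{ij}>0$. A *chain* is a sequence of agents, each of which listens to the next.

### B. The concatenated FJ model with voting feedback

Each agent has a stubbornness level $\theta_i\in(0,1)$. Let $\mathbf x(s)$ be the opinion vector at the start of event $s$, let $\mu(s)$ be its median, and put $d(s)=\max_{i,j}|x_i(s)-x_j(s)|$. The compromising agents are

$$\mathcal M(s)=\{i:|x_i(s)-\mu(s)|\le\tau\}.$$

For brevity we call them *free*, and the others *frozen*. The equilibrium of the FJ discussion is given by

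$$x_i(s+1)=\begin{cases}\theta_ix_i(s)+(1-\theta_i)\sum_jw_{ij}x_j(s+1),& i\in\mathcal M(s),\\ x_i(s),& i\notin\mathcal M(s).\end{cases}\tag{1}$$

The following assumption is in force throughout.

**Assumption 1.** The graph of $W$ is strongly connected, and $\tau>0$.

**Lemma 1** ([1, Lemma 1 and Theorem 1]).

(a) For each set $\mathcal M(s)$, system (1) has a unique solution $\mathbf x(s+1)=P(s)\mathbf x(s)$. The matrix $P(s)$ is stochastic, and it is entrywise positive if $\mathcal M(s)=\mathcal V$.

(b) The limit $\mathbf z=\lim_{s\to\infty}\mathbf x(s)$ exists.

### C. Problem formulation

**Definition 1.** The *error* is $\mathbf e(s)=\mathbf x(s)-\mathbf z$. Convergence is *exponential* if $\|\mathbf e(s)\|=O(\lambda^s)$ for some $\lambda\in(0,1)$. An instance is *rational* if all $w_{ij}$, $\theta_i$ and $x_i(0)$ are rational.

**Problem 1.** Determine how slowly $\|\mathbf e(s)\|$ can tend to zero along a trajectory of (1).

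## III. Main results

### A. Convergence can be as slow as a power law

**Theorem 1.** *Let $\tau\in(0,\frac12)$ be rational and let $\gamma_0>0$. There is a rational instance of (1) with threshold $\tau$, $n=29$, $d(0)=1$ and $\theta_1=\dots=\theta_{29}$, satisfying Assumption 1, such that*

$$C^{-1}s^{-\gamma}\le\|\mathbf e(s)\|\le Cs^{-\gamma},\qquad s\ge1,$$

*for some $\gamma\in(0,\gamma_0)$ and $C\geq1$.*

In the construction, two teams take turns holding the vote almost still. The active team has frozen members just outside both ends of the acceptance interval. The standoff ends when a small signal stored in its free members changes sign, and the error then shrinks by a constant factor. The stored signals come from decaying oscillators, so they record the current time. This makes each standoff last for a time proportional to all the time already elapsed.

*Proof.* After an affine change of opinions, we may take the threshold to be $1$ and the initial opinion range to be $[-h,h]$, where $h=1/(2\tau)>1$. Fix an integer $N\ge2$ and set

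$$\rho=\frac{h-1}{12(h+1)},\qquad \epsilon=\frac{\rho^2}{24},\qquad\delta=\epsilon^{4N^2}.$$

We use unequal stubbornness levels first, and equalize them in the last step.

*Step 1: the network.* There are four anchors, nine clock agents $q$ and $y_{j,l}$ (with $j=1,2$ and $l$ taken modulo $4$), and two identical teams of eight agents $a_0,a_1,a_2,b,c,m,p,v$. A prime denotes the corresponding agent of the other team. Put $\omega_1=\omega_3=\frac12$ and $\omega_2=\omega_4=\frac23$. The table prescribes a vector $\mathbf z$, which will turn out to be the limit.

| Agent | $z_i$ | $\theta_i$ | Listens to (weight) |
|---|---|---|---|
| three upper anchors | $h$ | $1/2$ | every agent $(1/29)$ |
| one lower anchor | $-h$ | $1/2$ | every agent $(1/29)$ |
| $q$ | $1/2$ | $\delta$ | anchors only |
| $y_{1,l}$ | $-1/2$ | $\vartheta_1=\epsilon$ | $y_{1,l+1}$ $(\omega_l/(1-\vartheta_1))$ |
| $y_{2,l}$ | $1/2$ | $\vartheta_2=\epsilon^N$ | $y_{2,l+1}$ $(\omega_l/(1-\vartheta_2))$ |
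| $b,\ c$ | $-1$ | $\rho^2$ | anchors only |
| $a_0$ | $1$ | $\delta^3$ | $c'$ $(4\rho)$, $q$ $(\rho)$ |
| $a_j$, $j=1,2$ | $1$ | $\delta^3$ | $c'$ $(4\rho)$, $q$ $(\rho)$, $y_{j,1}$ $(\rho)$ |
| $m$ | $0$ | $\delta^4$ | $a_0$ $(1/2)$, $b$ $(1/2)$ |
| $p$ | $-1/2$ | $\epsilon^{4N}$ | $a_2$ $(1/4)$, $b$ $(3/4)$ |
| $v$ | $0$ | $\epsilon^{4N+1}$ | $a_1$ $(1/3)$, $p$ $(2/3)$ |

Any weight left in a row is divided between an upper anchor and the lower anchor so that

$$z_i=\sum_jw_{ij}z_j\quad\text{for every non-anchor } i.\tag{2}$$

The rows of $m,p,v$ already satisfy (2). For $a_j$, the anchors must supply an average between $1$ and $(1+6\rho)/(1-6\rho)\le h$. For the remaining rows they must supply $z_i\in[-1,1]$. Hence the division is possible with rational weights. Every agent has a chain to an anchor, so the graph is strongly connected.

Write $\mathbf e=\mathbf x-\mathbf z$. Suppose that $\|\mathbf e\|\le\rho$ and that the anchors have zero error. Eleven entries of $\mathbf z$ are negative, four are zero and fourteen are positive. Since $\rho<\min\{\frac1{12},h-1\}$,

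$$\mu=\max\{e_m,e_v,e_{m'},e_{v'}\}.\tag{3}$$

Moreover, all opinions lie in $[-h,h]$, the anchors are frozen, and all agents with $|z_i|\le\frac12$ are free. In either team,

$$a_j\text{ is free}\iff e_{a_j}\le\mu,\qquad i\in\{b,c\}\text{ is free}\iff e_i\ge\mu.\tag{4}$$

By (2), the errors obey the same linear equations (1) as the opinions. We call $\sum_jw_{ij}e_j(t+1)$ the *input* of agent $i$ at event $t$.

*Step 2: the clocks.* Number the events by $t=s+t_0$, where $t_0$ is a large multiple of $12$. A free agent with stubbornness $\vartheta$ and input $\lambda^{t+1}$, $\lambda\neq\vartheta$, has the particular solution $G_\vartheta(\lambda)\lambda^t$, where

$$G_\vartheta(\lambda)=\frac{(1-\vartheta)\lambda}{\lambda-\vartheta},\qquad \operatorname{Im}G_\vartheta(\lambda)=-\frac{\vartheta(1-\vartheta)\operatorname{Im}\lambda}{|\lambda-\vartheta|^2}.\tag{5}$$

Let $\lambda_j=\vartheta_j(3+\mathrm i\sqrt3)/4$. This number has modulus $\vartheta_j\sqrt3/2$ and argument $\pi/6$, and $1-\vartheta_j/\lambda_j=\mathrm i/\sqrt3$. For constants $r_1,r_2\in\sqrt3\,\mathbb Q$ chosen below, set

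$$e_q(t)=\frac{\delta^t}{\rho G_{\delta^3}(\delta)},\qquad e_{y_{j,l}}(t)=\operatorname{Im}(Y_{j,l}\lambda_j^t),$$

$$Y_{j,1}=\frac{r_j}{\rho G_{\delta^3}(\lambda_j)},\qquad Y_{j,l+1}=\frac{\mathrm i\,Y_{j,l}}{\sqrt3\,\omega_l}.$$

The recursion closes after four steps because $\omega_1\omega_2\omega_3\omega_4=\frac19$. These sequences solve the clock equations $e_q(t+1)=\delta e_q(t)$ and $e_{y_{j,l}}(t+1)=\vartheta_je_{y_{j,l}}(t)+\omega_le_{y_{j,l+1}}(t+1)$.

Let $\mathcal F=\{a_0,a_1,a_2,m,p,v\}$. Consider the equations of these six agents when all are free and $e_b=e_{c'}=0$. Let $\xi_i(t)$, $i\in\mathcal F$, be the particular solution obtained by applying (5) successively. Then $\xi_{a_0}(t)=\delta^t$, and $\xi_{a_j}(t)=\delta^t+r_j\operatorname{Im}\lambda_j^t$ for $j=1,2$. When $12$ divides $t$, we have $\lambda_j^t=|\lambda_j|^t$, so

$$\xi_{a_0}(t)=\xi_{a_1}(t)=\xi_{a_2}(t)=\delta^t,\qquad \xi_m(t)=\frac{1-\delta^4}{2(1-\delta^3)}\,\delta^t.\tag{6}$$

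At these times the oscillations vanish in the agents $a_j$, but not in $p$ and $v$, which lag behind. The coefficient of $|\lambda_2|^t$ in $\xi_p(t)$ is $\frac14r_2\operatorname{Im}G_{\theta_p}(\lambda_2)$, and that of $|\lambda_1|^t$ in $\xi_v(t)$ is $\frac13r_1\operatorname{Im}G_{\theta_v}(\lambda_1)$. By (5), both imaginary parts are nonzero elements of $\sqrt3\,\mathbb Q$. With $\Gamma=\frac23G_{\theta_v}(\theta_p)$, we can therefore choose $r_1,r_2$ so that, when $12$ divides $t$,

$$\Gamma\xi_p(t)=2\epsilon^{-2}|\lambda_2|^t+O(\delta^t),\qquad \xi_v(t)=-|\lambda_1|^t+O(|\lambda_2|^t).\tag{7}$$

All clock errors and all $\xi_i(t)$ are $O(\epsilon^t)$. They are also rational, because each oscillating term is the imaginary part of an element of $\sqrt3\,\mathbb Q(\mathrm i\sqrt3)$.

*Step 3: the induction hypothesis.* Put $t_k=N^kt_0$ and $\ell_k=\rho^{k+2}$. *Stage $k$* consists of the events $t_k\le t<t_{k+1}$. The teams are active in alternate stages, and unprimed names now refer to the active team.

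In what follows, $O(\cdot)$ constants depend only on $h$ and $N$, and $o(1)$ tends to zero as $t_0\to\infty$, uniformly in $k$. In particular, $\epsilon^{t_k}=o(\ell_{k+2})$.

We claim that, for large $t_0$, the following hold at every time $t_k$.

- **(H1)** $e_b=\ell_k$, $\ e_c=\ell_k/4$, $\ e_{b'}=\ell_{k+1}$, $\ e_{c'}=\ell_{k-1}/4$.
- **(H2)** $|e_{i'}-\ell_{k+1}|\le\ell_{k+1}/2$ for $i\in\mathcal F$.
- **(H3)** $|e_i-\ell_k-\xi_i(t_k)|$ is at most $\delta^{5t_k/4}$ for $i\in\{a_0,a_1,a_2,m\}$, and at most $\epsilon^{3Nt_k/2}$ for $i\in\{p,v\}$.

Define the initial state by Step 2, by (H1) with $k=0$, by zero anchor errors, and by $e_{i'}=\ell_1$ and $e_i=\ell_0+\xi_i(t_0)$ for $i\in\mathcal F$. This state is rational and satisfies (H1)–(H3).

Assume (H1)–(H3) at $t_k$, and put $t^*=t_{k+1}-2$. Keep the anchors frozen and the agents with $|z_i|\le\frac12$ free, and impose this schedule on the others.

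| Agent | Events of stage $k$ at which it is free |
|---|---|
| $a_0,a_1,a_2$ | $t^*$ and $t^*+1$ |
| $b$ | $t^*+1$ |
| $c'$ | $t_k$ |
| $a_0',a_1',a_2'$ | all |
| $c,\ b'$ | none |

We compute the resulting trajectory, and check that rule (4) agrees with the schedule at every event. The scheduled trajectory is then the true one.

*Step 4: the resting team.* When $b$ or $c'$ is free, its error is multiplied by $\rho^2$. Thus $e_{c'}=\ell_{k+1}/4$ after $t_k$, and $e_b(t_{k+1})=\ell_{k+2}$. This gives (H1) for $k+1$, with the teams exchanged.

Throughout the stage, $e_{b'}=\ell_{k+1}$, and the input of $a_j'$ is $4\rho e_c+O(\epsilon^t)=(1+o(1))\ell_{k+1}$. By convexity, the bound in (H2) persists up to $t_{k+1}$.

The differences $e_{i'}(t)-\ell_{k+1}-\xi_i(t)$, $i\in\mathcal F$, solve a homogeneous triangular system with initial values bounded by $1$. Since $\delta^4<\delta^3<\theta_v<\theta_p$, they are $O(\delta^{3(t-t_k)})$ for $a_j',m'$, and $O(\theta_p^{t-t_k})$ for $p',v'$. As $t_{k+1}-t_k\ge t_{k+1}/2$, this gives (H3) for $k+1$.

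*Step 5: the standoff.* Put $g=\delta^{t_k}$ and $T^*=t^*-t_k=(N-1)t_k-2$. For $0\le T\le T^*$, let $f_i(T)=e_i(t_k+T)-\ell_k$.

We have $f_b=0$. By (6) and (H3), each $f_{a_j}$ is a constant equal to $(1+o(1))g$. The value $f_m(T)$ lies between $f_m(0)$ and $f_{a_0}/2$, so

$$g/3\le f_m(T)\le2g/3.\tag{8}$$

Solving the equations of $p$ and $v$ gives

$$f_p(T)=\tfrac14f_{a_2}+\big(f_p(0)-\tfrac14f_{a_2}\big)\theta_p^T,\qquad f_v(T)=\bar f+\alpha\theta_p^T-\beta\theta_v^T.$$

By (7) and (H3), the coefficients are

$$\begin{aligned}\bar f&=\tfrac13f_{a_1}+\tfrac16f_{a_2}=(\tfrac12+o(1))\,g,\\ \alpha&=\Gamma\big(f_p(0)-\tfrac14f_{a_2}\big)=(2+o(1))\,\epsilon^{-2}|\lambda_2|^{t_k},\\ \beta&=\bar f+\alpha-f_v(0)=(1+o(1))\,|\lambda_1|^{t_k}.\end{aligned}$$

In particular, $f_i(T)=o(\ell_k)$ for all $i\in\mathcal F$. Since $|\lambda_2/\lambda_1|=\epsilon^{N-1}$ and $\theta_v/\theta_p=\epsilon$,

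$$\frac{\alpha\theta_p^T}{\beta\theta_v^T}=(2+o(1))\,\epsilon^{T^*-T}.$$

For $T<T^*$ this ratio is less than $1$, so $f_v(T)\le\bar f\le2g/3$. For $T=T^*$, using $\beta\ge\epsilon^{2t_k}$,

$$f_v(T^*)\ge\tfrac12\beta\theta_v^{T^*}\ge\tfrac12\epsilon^{(4N^2-3N+1)t_k}>2g.$$

By Step 4, $e_{m'}$ and $e_{v'}$ are at most $\ell_k/8$. Hence (3) and (8) give $\mu(t)=(1+o(1))\ell_k$ on $[t_k,t^*]$, with

$$e_b<\mu(t)<e_{a_j}\quad(t_k\le t<t^*),\qquad e_b<e_{a_j}<\mu(t^*).$$

So $a_j$ and $b$ follow the schedule up to and including $t^*$.

*Step 6: the handover.* At time $t^*$, the errors of $\mathcal F\cup\{b\}$ lie in $[0,2\ell_k]$. At events $t^*$ and $t^*+1$, the input of $a_j$ is $(1+o(1))\ell_{k+2}$, so these errors stay in that interval.

Each agent of $\mathcal F$ has stubbornness at most $\epsilon$. It therefore lands within $2\epsilon\ell_k=\ell_{k+2}/12$ of its input. A chain inside $\mathcal F$ contains at most three agents. Consequently, up to deviations of at most $\ell_{k+2}/2$:

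- at time $t^*+1$, $e_{a_j}$ equals $\ell_{k+2}$, while $e_m$ and $e_v$ equal $(\ell_k+\ell_{k+2})/2$;
- at time $t_{k+1}$, all errors of $\mathcal F$ equal $\ell_{k+2}$.

The second statement is (H2) for $k+1$. The first gives $\ell_k/2\le\mu(t^*+1)\le\ell_k/2+\ell_{k+2}$. Thus $e_{a_j}<\mu<e_b$ at $t^*+1$, as the schedule requires.

It remains to check the other four kinds of agent. We have shown $\ell_k/2\le\mu\le2\ell_k$ throughout the stage. The errors of $c$, $b'$ and $a_j'$ are at most $\ell_k/4$, and so is that of $c'$ after $t_k$. Finally, $e_{c'}(t_k)=\ell_{k-1}/4>3\ell_k$. Hence (4) agrees with the schedule for all of them.

All errors in stage $k$ are bounded by $\ell_{k-1}\le\rho$, which justifies the use of (3) and (4). The induction is complete.

*Step 7: the rate and equal stubbornness.* During stage $k$, we have $\ell_k\le\|\mathbf e(t)\|\le\ell_{k-1}$. So $\mathbf z$ is the limit, and the claimed bounds hold with

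$$\gamma=\frac{\log(1/\rho)}{\log N}.$$

This is less than $\gamma_0$ for large $N$.

The equation of a free agent can be written as

$$x_i(s+1)-x_i(s)=\frac{1-\theta_i}{\theta_i}\sum_{j\ne i}w_{ij}\big(x_j(s+1)-x_i(s+1)\big).$$

Replace every $\theta_i$ by $\theta=\min_j\theta_j$. Multiply the off-diagonal weights in row $i$ by $\frac{\theta(1-\theta_i)}{\theta_i(1-\theta)}\in(0,1]$, and put the remainder on the diagonal. This preserves the trajectory, rationality and strong connectivity. ∎

**Remark 1.** By [1, Theorem 2 and its proof], convergence is exponential when $\tau\ge d(0)/2$. Theorem 1 shows that the constant $1/2$ is sharp for exponential convergence to any limit, whether or not it is a consensus. Also, ten agents in the example switch between the two modes infinitely often. The monotonicity of $\mathcal M(s)$ in [1, Theorem 3] therefore need not hold even eventually for general networks and thresholds.

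### B. Rational instances are never slower

**Theorem 2.** *Let Assumption 1 hold, and let $W$ and $\theta_1,\dots,\theta_n$ be rational. There is $\gamma>0$, depending only on these parameters, such that $\|\mathbf e(s)\|=O(s^{-\gamma})$ for every $\tau>0$ and every $\mathbf x(0)\in\mathbb Q^n$. The implied constant may depend on $\tau$ and $\mathbf x(0)$.*

We begin with facts that hold for all real data. As in [1], let $\mathcal U$ be the set of agents that are frozen at all sufficiently late events. Let $\mu_\infty$ be the median of $\mathbf z$, and put $\nu(s)=\mu(s)-\mu_\infty$. Taking limits along the events at which an agent is free gives

$$|z_i-\mu_\infty|\le\tau,\qquad z_i=\sum_jw_{ij}z_j\qquad(i\notin\mathcal U).\tag{9}$$

If $\mathcal U=\mathcal V$, the trajectory is eventually constant. If $\mathcal U=\emptyset$, then $W\mathbf z=\mathbf z$, so $\mathbf z$ is a consensus. All agents are then eventually free, and $P(s)$ is a fixed positive matrix. In both cases $\mathcal M(s)$ is eventually constant and convergence is exponential. From now on, assume $\emptyset\ne\mathcal U\ne\mathcal V$.

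Define

$$\mathcal A=\{i\notin\mathcal U:z_i=\mu_\infty+\tau\},\qquad\mathcal B=\{i\notin\mathcal U:z_i=\mu_\infty-\tau\}.$$

By convergence, there is $s_0$ such that the following hold for $s\ge s_0$. Only such events are considered below.

- **(F1)** Agents of $\mathcal U$ are frozen and have zero error. An agent $a\in\mathcal A$ is free exactly when $e_a\le\nu$, and $b\in\mathcal B$ exactly when $e_b\ge\nu$. All other agents are free.
- **(F2)** Let $i^-$ and $i^+$ hold the lower and upper middle opinions at event $s$, with $i^-=i^+$ for odd $n$. Then $z_{i^-}$ and $z_{i^+}$ are the middle entries of $\mathbf z$. Hence $\nu=(e_{i^-}+e_{i^+})/2$, $\ i^-\notin\mathcal A$ and $i^+\notin\mathcal B$.

Let $M(s)=\max_ie_i(s)\ge0$. By (9), $\mathbf e(s+1)=P(s)\mathbf e(s)$, so $M$ is nonincreasing. Put $\kappa=\min\{(1-\theta_i)w_{ij}:w_{ij}>0\}$. If $i$ listens to $j$ and is free at an event $u\ge t$, then (1) gives

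$$M(t)-e_i(u+1)\ge\kappa\,\big(M(t)-e_j(u+1)\big).\tag{10}$$

**Lemma 2.**

(a) Every agent outside $\mathcal A$ has a chain to $\mathcal U$ that avoids $\mathcal A$ and has fewer than $n$ links. The same holds with $\mathcal B$ in place of $\mathcal A$.

(b) Let $L\ge0$. If every agent with $e_i(s)>L$ is free at $s$, then $[M(s+1)-L]_+\le(1-\kappa^n)[M(s)-L]_+$.

*Proof.* (a) Let $i\notin\mathcal A\cup\mathcal U$. Let $\mathcal S$ be the set of agents reachable from $i$ by chains along which $z$ does not increase. Since $z_i<\mu_\infty+\tau$, the set $\mathcal S$ avoids $\mathcal A$. Suppose it also avoids $\mathcal U$. By (9), the agents minimizing $z$ on $\mathcal S$ then listen only to one another, contradicting strong connectivity. So a chain exists, and a shortest one has fewer than $n$ links. The argument for $\mathcal B$ is symmetric.

(b) We may assume $M(s)>L$. Every frozen agent $j$ satisfies $M(s)-e_j(s+1)\ge M(s)-L$. For a free agent, apply (10) with $u=t=s$ along a shortest chain to a frozen agent. ∎

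Let $\Lambda(s)=\max\big(\{0\}\cup\{e_a(s):a\in\mathcal A\}\big)$. Call an event $s$ *open* if $\Lambda(s)=0$ or $\nu(s)\ge\Lambda(s)$. The next lemma shows that each open event contracts the error.

**Lemma 3.** Suppose that

$$\nu(t)\le(1-\kappa^n/2)M(s)\quad\text{for all }t>s.\tag{11}$$

Then $M(s+2)\le(1-\kappa^{2n}/2)M(s)$. Condition (11) holds whenever $s$ is open.

*Proof.* Let $L$ be the right side of (11). An agent of $\mathcal A$ with error above $L$ at $s+1$ would stay frozen forever, which is impossible outside $\mathcal U$. By (F1), every agent with error above $L$ at $s+1$ is therefore free. Lemma 2(b) gives

$$M(s+2)\le L+(1-\kappa^n)(M(s)-L)=(1-\kappa^{2n}/2)M(s).$$

Now let $s$ be open. Each $i\notin\mathcal B$ is either free at $s$ or satisfies $e_i(s+1)\le0$. We claim that if $i$ has a chain of $r$ links to $\mathcal U$ avoiding $\mathcal B$, then

$$M(s)-e_i(t)\ge\kappa^rM(s)\quad\text{for all }t>s.$$

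This is clear for $r=0$. For the induction step, the alternative above and (10) give the bound at $s+1$. Each later event either leaves $e_i$ unchanged or yields the bound again by (10). Applying the claim to $i^+$ and using (F2) proves (11). ∎

It remains to bound the wait for an open event. This is the only place where rationality is used.

*Proof of Theorem 2.* The entries of $\mathbf z$ on $\mathcal U$ equal those of $\mathbf x(s_0)$. The other entries solve the linear equations in (9), which are nonsingular by strong connectivity. Hence $\mathbf z$ is rational.

Let $D_0$ be a common denominator for the entries of the finitely many possible matrices $P(s)$, and put $D=2D_0$. For some fixed positive integer $Q$, all vectors $QD_0^t\mathbf e(t)$ are integral. So, for large $t$,

$$e_i(t)\ne e_j(t)\ \Longrightarrow\ |e_i(t)-e_j(t)|\ge D^{-t}.\tag{12}$$

Choose an integer $K\ge3$ such that

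$$(1-\kappa^n)^{K-2}\le\frac\kappa{2D},\qquad D^{1-K}\le\frac\kappa2.\tag{13}$$

We show that $[s,K^ns]$ contains an open event for every large $s$.

Take $s$ so large that $M(s)\le1$ and (12) holds from $s$ on, and suppose that $s$ is not open. At an event that is not open, an agent of $\mathcal A$ attaining $\Lambda$ is frozen, so $\Lambda$ does not decrease. Since $\Lambda(s)>0$ and $\Lambda(t)\to0$, there is a first open event $t^*>s$.

Put $L=\Lambda(t^*)$. Using (12) with $j\in\mathcal U$, we obtain

$$\nu(t^*)\ge L\ge D^{-s},\qquad \nu(t)<\Lambda(t)\le L\quad(s\le t<t^*).\tag{14}$$

By (F1), all agents with error above $L$ are free during $[s,t^*)$. Lemma 2(b) gives

$$M(t)\le L+(1-\kappa^n)^{t-s}\qquad(s\le t\le t^*).\tag{15}$$

Let $\sigma_r=K^rs$, and suppose for a contradiction that $t^*\ge\sigma_n$.

*Claim 1.* If $i$ has a chain of $r<n$ links to $\mathcal U$ avoiding $\mathcal A$, then $e_i(u)\le L-D^{-\sigma_r}$ for $\sigma_r\le u\le t^*$.

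For $i\in\mathcal U$, this follows from (14). Otherwise, let $j$ be the next agent in the chain, and assume the claim for $j$. Put $t=\sigma_r-1$ and $\Delta=D^{-\sigma_{r-1}}$. Since $t-s\ge(K-2)\sigma_{r-1}$, inequalities (13) and (15) give $M(t)\le L+\kappa\Delta/2$.

- If $i$ is free at an event $u\in[t,t^*)$, then (10) and (13) give
$$e_i(u+1)\le(1-\kappa)M(t)+\kappa(L-\Delta)\le L-\kappa\Delta/2\le L-D^{-\sigma_r}.$$
- If $i$ is frozen at $t$, then $i\in\mathcal B$, so $e_i(t)<\nu(t)<\Lambda(t)$. By (12),
$$e_i(t+1)=e_i(t)\le\Lambda(t)-D^{-t}\le L-D^{-\sigma_r}.$$

Thus the bound holds at $\sigma_r$, and every later event before $t^*$ preserves it. This proves Claim 1.

By Claim 1 and Lemma 2(a), all agents outside $\mathcal A$ have error below $L$ at $t^*$. Agents in $\mathcal A$ have error at most $L$. Since $i^-\notin\mathcal A$, (F2) gives $\nu(t^*)<L$, contradicting (14).

So $[s,K^ns]$ contains an open event. Lemma 3 and the monotonicity of $M$ now give

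$$M\big((K^n+2)s\big)\le(1-\kappa^{2n}/2)\,M(s)$$

for all large $s$. Iterating, $M(s)=O(s^{-\gamma})$ with

$$\gamma=-\frac{\log(1-\kappa^{2n}/2)}{\log(K^n+2)}.$$

The same argument for the trajectory $-\mathbf x(s)$ bounds the negative errors. ∎

### C. Conditions for exponential convergence

The example in Theorem 1 uses a sparse network and exactly tuned initial opinions. The last result shows that some missing links and some tuning are unavoidable.

**Theorem 3.** *Fix real parameters $W,\theta_1,\dots,\theta_n,\tau$ satisfying Assumption 1.*

*(a) For $\mathbf x(0)$ outside a countable union of affine hyperplanes, $\mathcal M(s)$ is eventually constant and convergence is exponential.*

*(b) If $w_{ij}>0$ for all $i\ne j$, convergence is exponential for every $\mathbf x(0)$.*

*Proof.* As before, we may assume $\emptyset\ne\mathcal U\ne\mathcal V$.

(a) If $\mathcal A\cup\mathcal B=\emptyset$, then $\mathcal M(s)=\mathcal V\setminus\mathcal U$ for $s\ge s_0$, and all these events are open. Lemma 3, applied to $\mathbf x$ and $-\mathbf x$, gives exponential convergence.

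Otherwise, $z_i-(z_j+z_k)/2=\pm\tau$ for some $i,j,k$. By (9), $\mathbf z=R\,\mathbf x(0)$ for a matrix $R$ determined by $\mathcal U$ and the finite sequence $\mathcal M(0),\dots,\mathcal M(s_0-1)$. There are countably many choices of $R,i,j,k$ and the sign. Since $\tau\ne0$, each choice confines $\mathbf x(0)$ to an affine hyperplane or to the empty set.

(b) Fix $s\ge s_0$. Every free agent listens to an agent of $\mathcal U$. By (10), an agent that is free at $t-1\ge s$ therefore has error at most $(1-\kappa)M(s)$ at time $t$.

The middle agents are free at every event. Indeed, they are the closest to the median, so otherwise all agents would be frozen forever. Consider the upper middle agent $i^+$ at a time $t>s$.

- If $z_{i^+}<\mu_\infty+\tau$, this agent was free at $t-1$ by (F1).
- If $z_{i^+}=\mu_\infty+\tau$, then $z_{i^-}<z_{i^+}$. So $i^+$ has the least error among the agents with its limit. Its error is then at most that of the previous upper middle agent, which was free at $t-1$.

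In both cases $e_{i^+}(t)\le(1-\kappa)M(s)$, so (11) holds by (F2). Lemma 3 applies at every $s\ge s_0$, to both $\mathbf x$ and $-\mathbf x$. ∎

## IV. Conclusion

For rational data and a positive threshold, the convergence theorem of [1] can be strengthened to a power-law bound, but not to any faster type of decay. The exponent cannot be bounded away from zero in terms of the number of agents and $\tau/d(0)$ alone, even for equally stubborn agents and a ratio arbitrarily close to $1/2$. Exponential convergence does hold for almost all initial opinions, and on complete graphs.

Two questions remain open. The first is whether irrational data can produce convergence slower than every power law when $\tau>0$. The second is whether power-law convergence can occur with a symmetric weight matrix.
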